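\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\tauh}{\widehat{\tau}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\olP}{\overline{P}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
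\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact oracle inequalities and a universal penalty\\ in context tree estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We select a context tree by penalized maximum likelihood among all finite trees, and prove an oracle inequality in Kullback loss in which the bias has coefficient exactly one. The penalty is $L(2+\ln(1/p))|A|N(\tau)/n$, where $N(\tau)$ is the number of contexts, $p$ is a floor imposed on the fitted transition probabilities, and $L$ is an absolute constant. For fixed $p$, neither the penalty nor the remainder contains a factor $\ln n$. The source is only assumed to be $\phi$-mixing at a logarithmic rate, and its dependence structure only affects an additive term of order $1/n$, the same for all trees.

The proof rests on a deviation inequality for word frequencies that holds for all trees at once and whose leading term is free of the mixing coefficients. A lower bound shows that the order $N(\tau)/n$ is optimal.
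\end{abstract}

\noindent{\small\textbf{Keywords and phrases:} Context trees, Penalized maximum likelihood, Exact oracle inequality, Uniform mixing, Deviation inequalities, Minimax rates.}

\section{Introduction}

A context tree model predicts the next letter of a sequence from a suffix of the past, whose length depends on that past. These models go back to Rissanen \cite{Ri83}. Much of their statistical theory concerns the recovery of the tree of the source, by pruning or by penalized likelihood \cite{BW99,CT06,GL11}. When this tree is infinite, or too large for the sample, it is more useful to ask for a tree that balances approximation error and estimation error. Context tree weighting \cite{WST95} strikes this balance in sequential coding by averaging over trees.

Lerasle and Garivier \cite{LG11} showed that selecting a single tree can also achieve it. Their main result, \cite[Theorem 6]{LG11}, bounds the Kullback loss of the selected estimator, for large $n$ and with high probability, by
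\begin{equation}\label{eq.LG}
C\inf_{\tau}\big\{K_\mu(P,\olP_\tau)+\pen(\tau)\big\}.
\end{equation}
Here $K_\mu(P,\olP_\tau)$ is the bias of $\tau$, the constant $C$ is not specified, and $\tau$ ranges over trees of bounded depth whose transitions are either frequent in the sample or absent from it. The theorem assumes a concentration condition. They check it for sources with summable $\phi$-mixing coefficients, geometric $\beta$-mixing coefficients and transition probabilities bounded away from one. The resulting penalty \cite[Corollary 11]{LG11} is $|A|N(\tau)(\ln n)/n$, multiplied by the inverse of the smallest positive empirical transition probability and by an unknown function of the mixing coefficients. This unknown factor is their reason for turning to the slope heuristic.

Later oracle inequalities use other losses or other sampling schemes. Belloni and Oliveira \cite{BO17} and Oliveira \cite{Ol15} control the error at each past in distances of total variation type. Their bias terms measure the continuity of the kernel, with coefficient one in \cite{Ol15}, and their remainders carry a logarithm. Lerasle and Takahashi \cite{LT16} work with independent copies of a random field. Aubert, Leh\'ericy and Reynaud-Bouret \cite{ALR24} treat penalized likelihood without stationarity. Their loss is averaged along the observed path, their leading constant exceeds one, and their penalty contains $(\ln n)^2$. When the conditioning variable has a fixed dimension, dyadic partitions have been selected in quadratic loss without a logarithm \cite{AL11}, and in Hellinger loss \cite{Sa14}. For Markov chains, bounds free of the mixing time are known for next-letter prediction \cite{HJW23} and for a R\'enyi divergence rate \cite{BKW26}, up to logarithms. Another way to deal with an unknown dependence constant is to estimate it, as Alquier and Doukhan \cite{AD26} do under a contraction condition. For tree selection in the stationary Kullback loss, \eqref{eq.LG} is the closest result we know.

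Our first goal is to bring the coefficient of the bias down to one. We compare the selected tree with the largest common pruning and the smallest common refinement of itself and a competitor. The bias that the two trees share then cancels exactly. The argument is deterministic. In the setting of \cite{LG11}, it also removes the smallest transition probability from the penalty.

Our second goal is a penalty that can be written down without knowing the mixing coefficients, and that has no factor $\ln n$. We fit transition probabilities that are at least $p$, and we select among all finite trees. Theorem \ref{theo.main} then gives, for every $n$ and every source whose transition probabilities are at least $p$,
\[
\E K_\mu(P,\Ph)\le\inf_{\tau}\Big\{K_\mu(P,\olP_\tau)+C_0\ln(1/p)\,\frac{|A|N(\tau)}{n}\Big\}+\frac{C_\mu\ln(1/p)}{n}.
\]
The constant $C_0$ is absolute, and it is enough that $\phi_k=O((\ln k)^{-b})$ for some $b>3$. With $p=1/n$, the same bound holds with no condition on the transition probabilities. The main step is a bound on the squared Hellinger distance between empirical and true frequencies on the leaves of a tree. Uniformly over trees, it is at most an absolute constant times $N(\tau)/n$, up to a term that is sublinear in $N(\tau)$.

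Section \ref{sect.notation} sets the notation. Section \ref{sect.gen} contains the deterministic results, and Section \ref{sect.mix} the deviation inequality and the main theorem. Section \ref{sect.lower} gives the lower bound. All proofs are in the appendix.

\section{Notation}\label{sect.notation}

Let $A$ be a finite alphabet with $|A|\ge2$. We observe $X_1^n=(X_1,\dots,X_n)$, where $(X_t)_{t\in\Z}$ is a stationary $A$-valued process with law $\mu$ and transition kernel $P(a|x)=\P(X_0=a\mid X_{-\infty}^{-1}=x)$. A word $u$ has length $|u|$ and probability $\mu(u)=\P(X_1^{|u|}=u)$. A \emph{past} is a left-infinite sequence of letters. With $\KL$ the Kullback divergence, the loss of a kernel $Q$ is
\[
K_\mu(P,Q):=\int\KL\big(P(\cdot|x),Q(\cdot|x)\big)\,d\mu(x).
\]

\begin{definition}
A \emph{tree} is a finite set $\tau$ of words, called its leaves, such that every past has exactly one suffix in $\tau$. This suffix is the context of the past. We write $N(\tau)$ for the number of leaves and $\Tcal$ for the set of all trees. The tree $\tau\vee\tau'$ assigns to each past the longer of its contexts in $\tau$ and $\tau'$, and $\tau\wedge\tau'$ assigns the shorter.
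\end{definition}

The leaves of $\tau$ have length at most $N(\tau)-1$. The set $\tau A:=\{\omega a:\omega\in\tau,\ a\in A\}$ is a tree with $|A|N(\tau)$ leaves. To define frequencies at all depths, we fix a letter $a_0$ and put
\begin{equation}\label{def.muh}
\muh(u):=\frac1n\sum_{t=1}^n\un\{u\text{ is a suffix of }\cdots a_0a_0X_1^t\}.
\end{equation}
For nonnegative functions $U,V$ on a finite set $S$, let
\[
h_S^2(U,V):=\sum_{u\in S}\big(\sqrt{U(u)}-\sqrt{V(u)}\big)^2.
\]

Fix a floor $p\in[0,1/|A|]$ and, if $p>0$, let $\Lambda_p:=2+\ln(1/p)$. The model $\Qcal_\tau$ consists of the kernels that depend on the past only through its context in $\tau$ and whose entries are all at least $p$. Its bias is
\[
b_p(\tau):=\min_{Q\in\Qcal_\tau}K_\mu(P,Q).
\]
For $p=0$ the minimum is attained at $\olP_\tau(a|\omega):=\mu(\omega a)/\mu(\omega)$, taken uniform if $\mu(\omega)=0$. Thus $b_0(\tau)=K_\mu(P,\olP_\tau)$ is the bias in \eqref{eq.LG}. For $\nu\in\{\mu,\muh\}$ and $Q\in\Qcal_\tau$, with the convention $0\cdot\infty=0$, let
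\[
\gamma_\nu(Q):=\sum_{\omega\in\tau}\sum_{a\in A}\nu(\omega a)\ln\frac1{Q(a|\omega)},\qquad
H_\nu(\tau):=\min_{\Qcal_\tau}\gamma_\nu,\qquad
\Ecal_{\nu,\tau}(Q):=\gamma_\nu(Q)-H_\nu(\tau).
\]
Since $\nu(u)=\sum_{a}\nu(au)$, the value of $\gamma_\nu(Q)$ does not depend on the tree used to represent $Q$. The difference $\gamma_\mu(Q)-K_\mu(P,Q)$ is the entropy rate of the source, whatever $Q$.

Given a collection $\Fcal\subset\Tcal$ and a penalty, the estimator is
\begin{equation}\label{def.est}
\tauh\in\argmin_{\tau\in\Fcal}\big\{H_{\muh}(\tau)+\pen(\tau)\big\},\qquad
\Ph\in\argmin_{Q\in\Qcal_{\tauh}}\gamma_{\muh}(Q).
\end{equation}
Our results hold for any choice of the minimizers.

\section{General approach}\label{sect.gen}

This section is deterministic. Its results hold when $\muh$ is any probability measure on pasts, and $\Fcal$ may depend on the data.

\subsection{Assumptions}

We assume that the collection is stable and that the penalty is additive:
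\begin{gather}
\tag{\textbf{ST}}\label{ST}\forall\tau,\tau'\in\Fcal,\qquad\tau\vee\tau'\in\Fcal\quad\text{and}\quad\tau\wedge\tau'\in\Fcal,\\
\tag{\textbf{AP}}\label{AP}\pen(\tau)=\sum_{\omega\in\tau}g(\omega)\qquad\text{for some }g\ge0.
\end{gather}
Any collection defined by a condition on each leaf satisfies \eqref{ST}. We also assume that true and empirical excess risks are comparable inside each model. That is, for some $\alpha\ge1$ and some $r:\Fcal\to[0,\infty)$, and for both $(\nu,\nu')=(\mu,\muh)$ and $(\nu,\nu')=(\muh,\mu)$,
\begin{equation}
\tag{\textbf{CR}}\label{CR}\forall\tau\in\Fcal,\ \forall Q\in\Qcal_\tau,\qquad
\Ecal_{\nu',\tau}(Q)\le\alpha\,\Ecal_{\nu,\tau}(Q)+r(\tau).
\end{equation}

\subsection{A comparison result}

\begin{proposition}\label{prop.comp}
\begin{enumerate}
\item If $p>0$, then \eqref{CR} holds with $\alpha=3/2$ and $r(\tau)=5\Lambda_p\,h_{\tau A}^2(\muh,\mu)$.
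\item Let $p=0$, and suppose that $|\muh(u)-\mu(u)|\le\mu(u)/4$ for all $\tau\in\Fcal$ and $u\in\tau A$. Then \eqref{CR} holds with $\alpha=3$ and
\[
r(\tau)=4\sum_{u\in\tau A,\ \mu(u)>0}\frac{(\muh(u)-\mu(u))^2}{\mu(u)}.
\]
\end{enumerate}
\end{proposition}

\subsection{Model selection}

\begin{theorem}\label{theo.gen}
Assume \eqref{ST}, \eqref{AP} and \eqref{CR}. Let $\zeta\ge0$ be such that $r(\tau)\le\pen(\tau)/(1+\alpha)+\zeta$ for all $\tau\in\Fcal$. Then the estimator \eqref{def.est} satisfies
\[
\forall\tau\in\Fcal,\qquad K_\mu(P,\Ph)\le b_p(\tau)+\Big(\alpha+\frac1{1+\alpha}\Big)\pen(\tau)+3\zeta.
\]
\end{theorem}

\begin{remark}
The factor $\alpha$ never multiplies the bias, so a crude comparison is enough. For least squares, tree pruning is a thresholding of orthogonal coefficients under a hereditary constraint \cite{Do97}. There, coefficients discarded by both trees cancel when their losses are compared. Theorem \ref{theo.gen} obtains the same cancellation for the likelihood.
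\end{remark}

Combining Theorem \ref{theo.gen}, for $\zeta=0$, with the second part of Proposition \ref{prop.comp} gives the following result on the unconstrained maximum likelihood estimator.

\begin{corollary}\label{coro.typ}
Let $p=0$ and let $\Fcal$ satisfy \eqref{ST}. Suppose that, for some weights $s(u)\ge0$,
\[
\forall\tau\in\Fcal,\ \forall u\in\tau A,\qquad|\muh(u)-\mu(u)|\le\min\big\{\mu(u)/4,\ \sqrt{s(u)\mu(u)}\big\}.
\]
If $\pen(\tau)=L\sum_{u\in\tau A}s(u)$ with $L\ge16$, then
\[
\forall\tau\in\Fcal,\qquad K_\mu(P,\Ph)\le K_\mu(P,\olP_\tau)+\tfrac{13}{4}\pen(\tau).
\]
\end{corollary}

\begin{remark}
This is the setting of \cite[Theorem 6]{LG11}. In the notation of that paper, its Proposition 5 gives the hypothesis on the event $\Omega_{good}$, for large $n$, with $\Fcal=\Fcal_\star^{(n)}(\delta)$ and
\[
s(u)=\Big(\sqrt{\rho_n}+\sqrt{\varrho_n/\Lambda_n^{(2)}}\Big)^2\ln\frac{1}{\pi(u)\delta}.
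\]
(The frequencies are treated there as a probability measure, which is exact if all words are counted over the same set of end positions.) For penalties of this shape, the condition $L>6+18/\widehat p_{\min}$ becomes $L\ge16$, and the coefficient of the bias becomes one.
\end{remark}

\section{Application in the mixing case}\label{sect.mix}

Let $\Xcal_t:=\sigma(X_i,\ i\le t)$, and let $\phi_k$ be the supremum of $|\P(F|G)-\P(F)|$ over $G\in\Xcal_0$ with $\P(G)>0$ and $F\in\sigma(X_i,\ i\ge k)$. Our only assumption on the source is
\begin{equation}
\tag{\textbf{LM}}\label{LM}\sum_{k\ge1}\sqrt{k\,\phi_{2^k}}<\infty.
\end{equation}
It holds if $\phi_k=O((\ln k)^{-b})$ for some $b>3$. In particular it follows from $\sum_k\phi_k<\infty$, one of the three conditions of \cite[Corollary 11]{LG11}. From now on, $\muh$ is given by \eqref{def.muh}.

\begin{theorem}\label{theo.conc}
Assume \eqref{LM}. There is a function $\psi\ge0$, with $\psi(D)=o(D/\ln D)$ as $D\to\infty$, such that, for all $n\ge1$ and $x>0$,
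\begin{equation}\label{eq.conc}
\P\Big\{\forall\tau\in\Tcal,\quad n\,h_\tau^2(\muh,\mu)\le950\,N(\tau)+(1+x)\,\psi(N(\tau))\Big\}\ge1-e^{-x}.
\end{equation}
Consequently, the random variables
\[
Z_n:=\sup_{\tau\in\Tcal}\big(n\,h_\tau^2(\muh,\mu)-1000\,N(\tau)\big)_+
\]
satisfy $\sup_n\E Z_n^q<\infty$ for every $q\ge1$.
\end{theorem}

\begin{remark}\label{rem.unif}
In the proof, $\psi$ and the moment bounds depend only on $|A|$, on an upper bound for $(\phi_k)$ that satisfies \eqref{LM}, and on an upper bound smaller than one for $\max_a\mu(a)$.
\end{remark}

\begin{remark}
The mixing coefficients disappear from the leading term because dependence inflates the fluctuations of a count mainly when the word is short or has a short period. A tree has a bounded number of such leaves, whatever its size. The factor $\ln n$ disappears because we take union bounds over groups of leaves, and not over single words.
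\end{remark}

We can now state our main result.

\begin{theorem}\label{theo.main}
Assume \eqref{LM}. Let $n\ge1$, $0<p\le1/|A|$ and $L\ge12500$. Let $\Ph$ be the estimator \eqref{def.est} with $\Fcal=\Tcal$ and
\[
\pen(\tau)=L\Lambda_p\frac{|A|N(\tau)}{n}.
\]
Then
\begin{equation}\label{eq.main}
K_\mu(P,\Ph)\le\inf_{\tau\in\Tcal}\big\{b_p(\tau)+2\pen(\tau)\big\}+\frac{15\Lambda_pZ_n}{n},
\end{equation}
where $Z_n$ does not depend on $p$ or $L$, and $\sup_n\E Z_n^q<\infty$ for every $q\ge1$.
\end{theorem}

The floor constrains the estimator and not the source. The next corollary compares $\Ph$ with the unconstrained bias, and treats the BIC penalty. We write $C_\mu:=15\sup_n\E Z_n$.

\begin{corollary}\label{coro.main}
Assume \eqref{LM}.
\begin{enumerate}
\item If $P(a|x)\ge p>0$ for all $a$ and $\mu$-almost all $x$, the estimator of Theorem \ref{theo.main} satisfies
\[
\E K_\mu(P,\Ph)\le\inf_{\tau\in\Tcal}\Big\{K_\mu(P,\olP_\tau)+2L\Lambda_p\frac{|A|N(\tau)}n\Big\}+\frac{C_\mu\Lambda_p}{n}.
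\]
\item If $n\ge2|A|$ and $p=1/n$, it satisfies, with no condition on $P$,
\[
\E K_\mu(P,\Ph)\le\inf_{\tau\in\Tcal}\Big\{K_\mu(P,\olP_\tau)+3L|A|N(\tau)\frac{2+\ln n}n\Big\}+C_\mu\frac{2+\ln n}{n}.
\]
\item Fix $p>0$ and any $c>0$, and use $\Fcal=\Tcal$ and $\pen(\tau)=c|A|N(\tau)(\ln n)/n$. There are $n_o$ and $C$ such that, for $n\ge n_o$, with probability at least $1-n^{-2}$,
\[
K_\mu(P,\Ph)\le\inf_{\tau\in\Tcal}\big\{b_p(\tau)+2\pen(\tau)\big\}+C\frac{\ln n}{n}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem.size}
The criterion is a sum over leaves, so it is minimized by the usual bottom-up pruning \cite{CT06}. In Theorem \ref{theo.main}, comparison with the one-leaf tree gives $N(\tauh)\le n+1$. Hence $\Ph$ depends only on the last $n$ letters of the past.
\end{remark}

\section{A lower bound}\label{sect.lower}

Let $\mathcal C_d$ be the set of stationary Markov sources of order $d$ such that $\phi_k\le1/k$ for all $k\ge1$, $\max_a\mu(a)\le2/3$, and all transition probabilities are at least $1/(2|A|)$.

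\begin{theorem}\label{theo.lower}
Let $d\ge2$ and $n\ge d^4|A|^{d+1}$. Let $\widehat Q$ be any kernel computed from $X_1^n$ that depends only on the last $n$ letters of the past. Then
\[
\sup_{\mu\in\mathcal C_d}\E K_\mu(P,\widehat Q)\ge10^{-4}\,\frac{|A|N(A^d)}{n}.
\]
\end{theorem}

\begin{remark}
By Remark \ref{rem.unif}, $C_\mu$ is bounded on $\bigcup_d\mathcal C_d$. The tree $A^d$ has no bias on $\mathcal C_d$. For a given alphabet, the first bound of Corollary \ref{coro.main}, with $p=1/(2|A|)$, is therefore optimal up to a constant.
\end{remark}

\begin{remark}
Suppose that, in the first case of Corollary \ref{coro.main}, $b_0(A^d)=O(|A|^{-2sd})$ for some unknown $s>0$. Choosing $|A|^d$ of order $n^{1/(2s+1)}$ shows that the risk is $O(n^{-2s/(2s+1)})$. A remainder of BIC type only gives $(\ln n/n)^{2s/(2s+1)}$.
\end{remark}

\section{Conclusion}

Penalized likelihood over all finite context trees satisfies an oracle inequality with coefficient one on the bias. For a fixed floor, the penalty has the shape of Akaike's, and one numerical constant works for all sources satisfying \eqref{LM}.

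Several questions remain. Our numerical constants are far too large for practical use, and our bound on $C_\mu$ grows at least exponentially with the mixing time. We do not determine the best dependence on $p$, and we do not choose $p$ from the data. Finally, \eqref{eq.main} is exact in the bias but not in the estimation error. It therefore does not settle the factor two in the slope heuristic of \cite{LG11}.

\begin{thebibliography}{99}\small
\bibitem{AL11} N. Akakpo and C. Lacour. Inhomogeneous and anisotropic conditional density estimation from dependent data. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{AD26} P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.
\bibitem{ALR24} J. Aubert, L. Leh\'ericy and P. Reynaud-Bouret. General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582, 2024.
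\bibitem{BO17} A. Belloni and R. I. Oliveira. Approximate group context tree. \emph{Ann. Statist.} 45, 2017.
\bibitem{BKW26} E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.
\bibitem{BW99} P. B\"uhlmann and A. J. Wyner. Variable length Markov chains. \emph{Ann. Statist.} 27, 1999.
\bibitem{CT06} I. Csisz\'ar and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{Do97} D. L. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1997.
\bibitem{GL11} A. Garivier and F. Leonardi. Context tree selection: a unifying view. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{HJW23} Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Trans. Inform. Theory} 69, 2023.
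\bibitem{Ib75} I. A. Ibragimov. A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 1975.
\bibitem{Kr82} W. Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory Dynam. Systems} 2, 1982.
\bibitem{LG11} M. Lerasle and A. Garivier. Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191, 2011.
\bibitem{LT16} M. Lerasle and D. Y. Takahashi. Sharp oracle inequalities and slope heuristic for specification probabilities estimation in discrete random fields. \emph{Bernoulli} 22, 2016.
\bibitem{Ma07} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{Ol15} R. I. Oliveira. Stochastic processes with random contexts: a characterization, and adaptive estimators for the transition probabilities. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{PU05} M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 2005.
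\bibitem{Ri83} J. Rissanen. A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29, 1983.
\bibitem{Ro70} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{Sa14} M. Sart. Estimation of the transition density of a Markov chain. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50, 2014.
\bibitem{Ts09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WST95} F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory} 41, 1995.
\end{thebibliography}

\appendix

\section{Proofs in the general case}

\subsection{Proof of Proposition \ref{prop.comp}}

Fix $\tau$ and an order $(\nu,\nu')$, and drop $\tau$ from the notation $\Ecal_{\nu,\tau}$.

\medskip\noindent\emph{First part.} We use the standard comparison of the first two moments of a bounded log-likelihood ratio; see \cite[Chapter 7]{Ma07}. Let $Q_\nu$ minimize $\gamma_\nu$ on the convex set $\Qcal_\tau$. For $Q\in\Qcal_\tau$, let $f:=\ln(Q_\nu/Q)$, a function on $\tau A$ with $|f|\le\ln(1/p)$. All sums below are over $\tau A$.

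We have $\sum\nu f=\Ecal_\nu(Q)$. The derivative of $\gamma_\nu$ at $Q_\nu$ in the direction $Q-Q_\nu$ is nonnegative, so $\sum\nu(e^{-f}-1)\le0$. For every real $y$,
\[
y^2\le(2+y_+)(e^{-y}-1+y).
\]
For $y\le0$ this follows from Taylor's formula, and for $y\ge0$ it is equivalent to $(2+y)e^{-y}\ge2-y$. Hence $\sum\nu f^2\le\Lambda_p\Ecal_\nu(Q)$.

Put $w:=\sqrt{\Lambda_p}\,h_{\tau A}(\muh,\mu)$. Since $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum(\nu'-\nu)f\Big|\le2w\sqrt{\Ecal_\nu(Q)}+w^2.
\]
As $\sum\nu'f=\gamma_{\nu'}(Q)-\gamma_{\nu'}(Q_\nu)$, we obtain, for all $Q\in\Qcal_\tau$,
\[
-2w^2\le\gamma_{\nu'}(Q)-\gamma_{\nu'}(Q_\nu)\le\tfrac32\Ecal_\nu(Q)+3w^2.
\]
The left inequality gives $\gamma_{\nu'}(Q_\nu)-H_{\nu'}(\tau)\le2w^2$. Adding the right one gives $\Ecal_{\nu'}(Q)\le\frac32\Ecal_\nu(Q)+5w^2$.

\medskip\noindent\emph{Second part.} On $\tau A$, the measures $\nu$ and $\nu'$ vanish on the same words, and elsewhere their ratio is in $[3/4,4/3]$. We may assume that $\Ecal_\nu(Q)<\infty$. Fix $\omega\in\tau$ with $v:=\sum_a\nu(\omega a)>0$, put $q(a):=\nu(\omega a)/v$, and define $v',q'$ in the same way from $\nu'$. Write $Q$ for $Q(\cdot|\omega)$. The leaf $\omega$ contributes $v\KL(q,Q)$ to $\Ecal_\nu$ and $v'\KL(q',Q)$ to $\Ecal_{\nu'}$.

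On the support of $q$, let $f:=\ln(q/Q)$ and $y:=q'/q-1\le1$, and put $\chi^2:=\sum qy^2$. For $t\ge0$ we have $\inf_f(tf+e^{-f})=t-t\ln t\ge2t-t^2$. With $t=1-y$, this gives $yf\le e^{-f}-1+f+y^2$. Since $\KL(q',q)\le\chi^2$ and $\sum qe^{-f}\le1$,
\[
\KL(q',Q)=\KL(q',q)+\KL(q,Q)+\sum qyf\le2\KL(q,Q)+2\chi^2.
\]
Moreover, with sums over the support of $q$,
\[
\frac34\,v'\chi^2\le\frac{v'^2\chi^2+(v'-v)^2}{v}=\sum_a\frac{(\nu'(\omega a)-\nu(\omega a))^2}{\nu(\omega a)}\le\frac43\sum_a\frac{(\muh(\omega a)-\mu(\omega a))^2}{\mu(\omega a)}.
\]
Multiply the previous inequality by $v'\le4v/3$ and sum over $\omega$. The constants obtained are $8/3\le3$ and $32/9\le4$. \qed

\subsection{Proof of Theorem \ref{theo.gen}}

Let $\tau\in\Fcal$, $\tau_-:=\tau\wedge\tauh$ and $\tau_+:=\tau\vee\tauh$. Counted with multiplicity, the leaves of $\tau_-$ and $\tau_+$ are those of $\tau$ and $\tauh$. Hence $F(\tau_-)+F(\tau_+)=F(\tau)+F(\tauh)$ whenever $F$ is a sum over leaves. This applies to $F=\pen$ and to $F=H_{\muh}$. Comparing $\tauh$ with $\tau_+$ and with $\tau_-$ in \eqref{def.est}, we get
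\begin{align*}
H_{\muh}(\tau_-)-H_{\muh}(\tau)&=H_{\muh}(\tauh)-H_{\muh}(\tau_+)\le\pen(\tau_+)-\pen(\tauh)=\pen(\tau)-\pen(\tau_-),\\
H_{\muh}(\tau_-)-H_{\muh}(\tauh)&\ge\pen(\tauh)-\pen(\tau_-).
\end{align*}
For $\tau'\in\{\tau,\tauh\}$ we have $\Qcal_{\tau_-}\subset\Qcal_{\tau'}$. Taking the infimum over $Q\in\Qcal_{\tau_-}$ in \eqref{CR} gives, for both orders,
\[
H_{\nu'}(\tau_-)-H_{\nu'}(\tau')\le\alpha\big(H_\nu(\tau_-)-H_\nu(\tau')\big)+r(\tau').
\]
This yields the first two inequalities below. The third is \eqref{CR} at $Q=\Ph$.
\begin{align*}
H_\mu(\tau_-)-H_\mu(\tau)&\le\alpha\big(\pen(\tau)-\pen(\tau_-)\big)+r(\tau),\\
H_\mu(\tauh)-H_\mu(\tau_-)&\le\alpha^{-1}\big(r(\tauh)-\pen(\tauh)+\pen(\tau_-)\big),\\
\gamma_\mu(\Ph)-H_\mu(\tauh)&\le r(\tauh).
\end{align*}
The left sides add up to $K_\mu(P,\Ph)-b_p(\tau)$. On the right, $\pen(\tau_-)$ has the coefficient $\alpha^{-1}-\alpha\le0$. Therefore
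\[
K_\mu(P,\Ph)-b_p(\tau)\le\alpha\pen(\tau)+r(\tau)+\frac{(1+\alpha)r(\tauh)-\pen(\tauh)}{\alpha}.
\]
The last term is at most $(1+\alpha)\zeta/\alpha\le2\zeta$, and $r(\tau)\le\pen(\tau)/(1+\alpha)+\zeta$. \qed

\section{Proofs in the mixing case}

\subsection{Proof of Theorem \ref{theo.conc}}

We join the word counts to their expectations by conditioning on more and more remote pasts. Dyadic decompositions of this kind are classical for partial sums of mixing sequences \cite{Ib75,PU05}. Each link of the chain is controlled, on suitable groups of leaves, by Lemmas \ref{lem.mart} and \ref{lem.hell} of Appendix \ref{app.tools}. The term \emph{compensated} and the notation $\osc$ are defined there.

Let $I_t(u):=\un\{X_{t-|u|+1}^t=u\}$ and, for a finite interval of integers $B$, let $W^B(u):=\sum_{t\in B}I_t(u)$. We omit $B$ when $B=\{1,\dots,n\}$, and we put $m:=n\mu=\E W$. The padding in \eqref{def.muh} changes the context in $\tau$ for at most $N(\tau)$ values of $t$. Hence
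\begin{equation}\label{eq.pad}
h_\tau^2(n\muh,W)\le\sum_{u\in\tau}|n\muh(u)-W(u)|\le2N(\tau).
\end{equation}
If $X_0$ is almost surely constant, then $W=m$ and the theorem holds with $\psi=0$. We exclude this case.

Let $\lambda_\ell:=\max_{y\in A^\ell}\|\P(X_1^\ell=y\mid\Xcal_0)\|_\infty$. This sequence is nonincreasing and submultiplicative, and $\lambda_\ell\le\max_a\mu(a)+\phi_\ell<1$ for large $\ell$. So there is an integer $T\ge1$ such that
\begin{equation}\label{eq.lambda}
\lambda_{jT}\le2^{-j}\qquad\text{for all }j\ge1.
\end{equation}
Note that $\E[I_t(u)\mid\Xcal_s]\le\lambda_\ell$ whenever $|u|\ge\ell$ and $t-s\ge\ell$.

\paragraph{Step 1: the chain.}
For $k\ge0$, let $\theta_k(t):=2^k(\lceil t/2^k\rceil-2)$, so that $t-\theta_k(t)>2^k$. Define
\[
\widetilde M_k^B(u):=\sum_{t\in B}\E\big[I_t(u)\mid\Xcal_{\theta_k(t)+2^k}\big],\qquad
M_k^B(u):=\sum_{t\in B}\E\big[I_t(u)\mid\Xcal_{\theta_k(t)}\big],
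\]
and let $B_{k,j}:=B\cap((j-1)2^k,j2^k]$. Each of the three pairs $(U,V)$ below is of the form $U=\sum_jY_j$, $V=\sum_j\E[Y_j\mid\Hcal_{j-1}]$, with $Y_j$ measurable for $\Hcal_j$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{llll}
\text{(a)}&(U,V)=(W^B,\widetilde M_k^B),&Y_j=W^{B_{k,j}},&\Hcal_j=\Xcal_{j2^k};\\
\text{(b)}&(U,V)=(\widetilde M_k^B,M_k^B),&Y_j=\E[W^{B_{k,j}}\mid\Hcal_j],&\Hcal_j=\Xcal_{(j-1)2^k};\\
\text{(c)}&(U,V)=(M_k^B,M_{k+1}^B),&Y_j=M_k^{B_{k+1,j}},&\Hcal_j=\Xcal_{(j-1)2^{k+1}}.
\end{array}
\]
For (c), observe that $t\in B_{k+1,j}$ implies $\theta_{k+1}(t)=(j-2)2^{k+1}\le\theta_k(t)\le(j-1)2^{k+1}$. For each word $u$ and $2^k>|u|$, we have $|M_k(u)-m(u)|\le n\phi_{2^k-|u|}$. Hence $M_k(u)\to m(u)$ almost surely.

\paragraph{Step 2: the influence of the remote past on one word.}
Let
\[
\epsilon_k:=\sup_u\ \sup_{B\subset(2^k,2^{k+1}]}\ \osc\sqrt{\E[W^B(u)\mid\Xcal_0]}\ \le2^{k/2},
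\]
where $u$ ranges over all words and $B$ over intervals. In (c), $Y_j(u)$ is the sum of two time shifts of such conditional expectations. The triangle inequality in $\mathbb R^2$ gives
\begin{equation}\label{eq.osc}
\osc\sqrt{Y_j(u)}\le\sqrt2\,\epsilon_k.
\end{equation}
We claim that
\begin{equation}\label{eq.eps}
\sum_k\sqrt k\,\epsilon_k<\infty.
\end{equation}

Let $k\ge1$ be such that $\phi:=\phi_{2^{k-1}}\le1/4$. Fix a word $u$ and an interval $B\subset(2^k,2^{k+1}]$, and put $R:=W^B(u)$. If $|u|>2^{k-1}$, then $\E[R\mid\Xcal_0]\le2^k\lambda_{2^{k-1}}$. Suppose now that $|u|\le2^{k-1}$.

We have $M_k^B(u)=\E[R\mid\Xcal_0]$, so $R-\E[R\mid\Xcal_0]$ is the sum of the successive differences of $W^B,\widetilde M_0^B,M_0^B,M_1^B,\dots,M_k^B$, evaluated at $u$. Each difference is a sum of martingale increments $Y_j-\E[Y_j\mid\Hcal_{j-1}]$, with $\Hcal_{j-1}\supset\Xcal_0$ for every nonempty block. In the first two differences, $Y_j\in[0,1]$, so its conditional variance is at most its conditional mean. In $M_i^B-M_{i+1}^B$, the conditional variance is at most $4\epsilon_i^2$ times the conditional mean, by \eqref{eq.osc} and Lemma \ref{lem.mart}. All terms of the chain have the same conditional mean given $\Xcal_0$. Orthogonality of the increments and Minkowski's inequality then give
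\[
\var(R\mid\Xcal_0)\le\Gamma_k^2\,\E[R\mid\Xcal_0],\qquad\Gamma_k:=2+2\sum_{0\le i<k}\epsilon_i.
\]

The variable $R$ depends only on $(X_t)_{t>2^{k-1}}$. Its conditional laws given any two pasts outside a null set are thus within total variation distance $2\phi$. Let $v$ and $v'$ be their means. Couple the two laws so that the difference $G$ of the two variables is nonzero with probability at most $2\phi\le1/2$. By Cauchy--Schwarz, $(\E G)^2\le2\phi(\var G+(\E G)^2)$. Therefore
\[
|v-v'|\le2\sqrt{\phi\var G}\le2\sqrt\phi\,\Gamma_k(\sqrt v+\sqrt{v'}),
\]
which gives $|\sqrt v-\sqrt{v'}|\le2\sqrt\phi\,\Gamma_k$. The two cases together show that, for all large $k$,
\[
\epsilon_k\le2\Gamma_k\sqrt{\phi_{2^{k-1}}}+\sqrt{2^k\lambda_{2^{k-1}}},\qquad\text{so}\qquad
\Gamma_{k+1}\le\big(1+4\sqrt{\phi_{2^{k-1}}}\big)\Gamma_k+2\sqrt{2^k\lambda_{2^{k-1}}}.
\]
By \eqref{LM} and \eqref{eq.lambda}, the second inequality shows that $(\Gamma_k)$ is bounded. The first one then gives \eqref{eq.eps}.

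We now fix the parameters. Let
\[
\ell_k:=(2k+1)T,\qquad\beta_k:=9\epsilon_k^2+2^{-k},\qquad c_k:=8+2k+(\ell_k+1)\ln|A|.
\]
We have $c_k=O(k)$ and $\sum_k\sqrt{k\beta_k}<\infty$. We can therefore choose $k_0\ge2$ such that
\begin{equation}\label{eq.k0}
\ell_k\le2^k\ \text{ for all }k\ge k_0,\qquad\sum_{k\ge k_0}2\sqrt{\beta_kc_k}\le1.
\end{equation}
Put $J:=2^{k_0}$. The rest of the proof uses the chain
\begin{equation}\label{eq.chain}
W,\ \widetilde M_{k_0},\ M_{k_0},\ M_{k_0+1},\ \dots\ \longrightarrow\ m.
\end{equation}
For a tree $\tau$, let $\overline h_\tau$ be the supremum of $h_\tau(V,m)$ over the terms $V$ of this chain. All these terms have total mass $n$ on $\tau$, so $\overline h_\tau\le\sqrt{2n}$.

\paragraph{Step 3: the long-range links.}
Let $k\ge k_0$. Let $\Scal_k$ consist of the singletons $\{y\}$ with $|y|<\ell_k$ and of the sets $\tau'y:=\{\omega y:\omega\in\tau'\}$ with $|y|=\ell_k$ and $\tau'\in\Tcal$. There are fewer than $|A|^{\ell_k+1}$ words of length at most $\ell_k$. Thus every tree with $D$ leaves is a disjoint union of at most $\min(D,|A|^{\ell_k+1})$ members of $\Scal_k$. By Lemma \ref{lem.kraft},
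\[
\sum_{S\in\Scal_k}e^{-2|S|}\le|A|^{\ell_k+1}.
\]

The pair $(M_k,M_{k+1})$ is $\beta_k$-compensated on each $S\in\Scal_k$. For a singleton, this follows from \eqref{eq.osc} and the second part of Lemma \ref{lem.mart}. For $S=\tau'y$ we have $\sum_{u\in S}I_t(u)=I_t(y)$ and $t-\theta_k(t)>\ell_k$. The increments in (c) then satisfy
\[
\sum_{u\in S}Y_j(u)\le2^{k+1}\lambda_{\ell_k}\le2^{-k},
\]
and the first part of Lemma \ref{lem.mart} applies.

Apply Lemma \ref{lem.hell} to each $S\in\Scal_k$, with $\eta=e^{-k}$ and with $x+k+(\ell_k+1)\ln|A|+2|S|$ in place of $x$. The total failure probability is at most $e^{-x}\sum_{k\ge2}e^{-k}\le e^{-x}/4$. Outside this failure event, we sum over the groups that form a tree. For all $k\ge k_0$, all $D$ and all trees $\tau$ with $D$ leaves, we obtain
\begin{equation}\label{eq.long}
h_\tau^2(M_k,M_{k+1})\le4\beta_k\big(c_kD+x\min(D,|A|^{\ell_k+1})\big)+e^{-2k}\,\overline h_\tau^{\,2}.
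\end{equation}

\paragraph{Step 4: the two short-range links.}
Here we group words that cannot occur close to one another, in the spirit of the markers of symbolic dynamics \cite{Kr82}. Let $\Delta:=\sum_{i=1}^J|A|^i$. Call a word \emph{periodic} if it is a suffix of one of the pasts $\cdots vvv$ with $1\le|v|\le J$. There are at most $\Delta$ such pasts. Equivalently, the word agrees with its shift by some $i\in\{1,\dots,J\}$ wherever the two overlap. Every factor of a periodic word is periodic. The \emph{marker} of a nonperiodic word is its shortest nonperiodic suffix.

Draw an edge from each marker $y$ to the marker of $yv$, for every word $v$ with $1\le|v|\le J$. There is no loop, since $y$ would be periodic if it were a suffix of $yv$. All out-degrees are at most $\Delta$, so every finite subgraph has a vertex of total degree at most $2\Delta$. By induction, every finite subgraph has a proper colouring with $2\Delta+1$ colours. By compactness, so does the whole graph. Fix such a colouring, and give each nonperiodic word the colour of its marker.

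Suppose that nonperiodic words with markers $y$ and $y'$ end at times $t<t'\le t+J$. Then $y'$ is the marker of $yX_{t+1}^{t'}$, so the two colours differ. Also, two distinct leaves of a tree cannot end at the same time. Hence, if $S$ is the set of leaves of one colour in a tree,
\[
\sum_{u\in S}W^B(u)\le1\qquad\text{for every interval $B$ of at most $J$ integers}.
\]
By Lemma \ref{lem.mart}, the pairs (a) and (b) with $k=k_0$ are $1$-compensated on $S$. Let $\tau^0$ be the set of periodic leaves of $\tau$. On $\tau^0$ the same sum is at most $J$, so these pairs are $J$-compensated on $\tau^0$.

We now count the groups. The set $\tau^0$ consists of the contexts of the pasts $\cdots vvv$. Thus $|\tau^0|\le\Delta$, and $\tau^0$ takes at most $D^\Delta$ values as $\tau$ ranges over the trees with $D$ leaves. Consider a marker $ay$, with $a\in A$ and $y$ periodic. It is a suffix of a leaf of $\tau$ if and only if $y$ is a proper suffix of a leaf. Extending $y$ periodically into the past, we see that this happens if and only if $y$ is a proper suffix of a word of $\tau^0$. So $\tau^0$ determines the set of markers of the leaves of $\tau$.

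Given $\tau^0$ and a colour, the leaves of that colour therefore form a set $\bigcup_y\tau_yy$, where $y$ ranges over a known finite set of markers and each $\tau_y$ is a tree. Let $\Scal(D)$ be the family of all colour classes and all sets $\tau^0$ of trees with $D$ leaves. Applying Lemma \ref{lem.kraft} to each $\tau_y$, we get
\[
\sum_{S\in\Scal(D)}e^{-2|S|}\le(2\Delta+2)D^\Delta.
\]

Let $t_D:=\ln\big(10(2\Delta+2)D^{\Delta+2}\big)$. For each $D$, each $S\in\Scal(D)$ and each of the two pairs, apply Lemma \ref{lem.hell} with $\eta=e^{-2}$ and with $x+t_D+2|S|$ in place of $x$. The total failure probability is at most $2e^{-x}\sum_D(10D^2)^{-1}\le e^{-x}/3$. Outside this failure event, for all trees $\tau$ with $D$ leaves and for both pairs $(U,V)=(W,\widetilde M_{k_0})$ and $(U,V)=(\widetilde M_{k_0},M_{k_0})$,
\begin{align}
h_\tau^2(U,V)&\le40D+4(2\Delta+1)(x+t_D)+4J(10\Delta+x+t_D)+e^{-4}\,\overline h_\tau^{\,2}\notag\\
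&\le40D+C_1(1+x)\ln(eD)+e^{-4}\,\overline h_\tau^{\,2},\label{eq.short}
\end{align}
where $C_1$ depends only on $J$ and $|A|$.

\paragraph{Step 5: summing the links.}
With probability at least $1-e^{-x}$, both \eqref{eq.long} and \eqref{eq.short} hold. By the triangle inequality, $\overline h_\tau$ is at most the sum of the $h_\tau$-lengths of the links of \eqref{eq.chain}. With \eqref{eq.k0}, this gives
\[
\overline h_\tau\le(2\sqrt{40}+1)\sqrt D+\sqrt{1+x}\;\varphi(D)+\Big(2e^{-2}+\sum_{k\ge2}e^{-k}\Big)\overline h_\tau,
\]
where $D=N(\tau)$ and
\[
\varphi(D):=2\sqrt{C_1\ln(eD)}+2\sum_{k\ge k_0}\sqrt{\beta_k\min(D,|A|^{\ell_k+1})}.
\]
The coefficient of $\overline h_\tau$ on the right is less than $1/2$. Using \eqref{eq.pad} and $4\sqrt{40}+2+\sqrt2<29$, we obtain
\[
\sqrt n\,h_\tau(\muh,\mu)\le29\sqrt D+2\sqrt{1+x}\;\varphi(D).
\]
Since $(y+y')^2\le\frac98y^2+9y'^2$, inequality \eqref{eq.conc} holds with $\psi:=36\varphi^2$.

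For large $D$, let $k_D$ be the largest $k$ such that $|A|^{\ell_k+1}\le\sqrt D$. It is of order $\ln D$. The series in $\varphi(D)$ is at most
\[
D^{1/4}\sum_k\sqrt{\beta_k}+\sqrt{D/k_D}\sum_{k>k_D}\sqrt{k\beta_k}=o\big(\sqrt{D/\ln D}\big).
\]
Hence $\psi(D)=o(D/\ln D)$.

Finally, let $q\ge1$ and $\kappa:=1/(2q)$. There is $C_\kappa$ such that $\psi(D)\le C_\kappa+\kappa D/\ln(eD)$ for all $D\ge1$. The quantity $(1+x)\kappa D/\ln(eD)-D$ is negative when $D\ge e^{\kappa(1+x)}$. By \eqref{eq.conc}, with probability at least $1-e^{-x}$,
\[
Z_n\le(1+x)\big(C_\kappa+\kappa e^{\kappa(1+x)}\big).
\]
The right side does not depend on $n$, and its $q$-th power is integrable against $e^{-x}dx$. Hence $\sup_n\E Z_n^q<\infty$. \qed

\subsection{Proof of Theorem \ref{theo.main}}

Assumptions \eqref{ST} and \eqref{AP} hold. By Proposition \ref{prop.comp}, so does \eqref{CR} with $\alpha=3/2$. The definition of $Z_n$, applied to the tree $\tau A$, gives
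\[
r(\tau)=5\Lambda_p\,h_{\tau A}^2(\muh,\mu)\le\frac{5\Lambda_p}{n}\big(1000|A|N(\tau)+Z_n\big)\le\frac25\pen(\tau)+\frac{5\Lambda_pZ_n}{n}.
\]
Apply Theorem \ref{theo.gen} with $\zeta=5\Lambda_pZ_n/n$, and note that $3/2+2/5<2$. The moments of $Z_n$ are bounded in Theorem \ref{theo.conc}. \qed

\subsection{Proof of Corollary \ref{coro.main}}

In the first case $\olP_\tau\in\Qcal_\tau$, so $b_p(\tau)=b_0(\tau)$. In the second, $(1-|A|/n)\olP_\tau+1/n$ belongs to $\Qcal_\tau$, so
\[
b_p(\tau)\le b_0(\tau)-\ln(1-|A|/n)\le b_0(\tau)+2|A|/n\le b_0(\tau)+\pen(\tau).
\]
In both cases we take expectations in \eqref{eq.main}.

For the third, apply \eqref{eq.conc} with $x=2\ln n$. For every $\kappa>0$ there is $C_\kappa$ such that $\psi(D)\le\kappa D+C_\kappa$. Take $\kappa$ small and then $n$ large. With $D=|A|N(\tau)$, we get, for some constant $C$,
\[
n\,r(\tau)\le5\Lambda_p\big(950D+(1+2\ln n)(\kappa D+C_\kappa)\big)\le\tfrac25\,cD\ln n+\tfrac13\,C\ln n.
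\]
Theorem \ref{theo.gen} concludes the proof. \qed

\section{Proof of the lower bound}

We prove Theorem \ref{theo.lower} by Assouad's method \cite[Chapter 2]{Ts09}. Let $D:=|A|^d$ and $\delta:=\frac18\sqrt{|A|D/n}\le1/(8d^2)$. Form disjoint pairs of letters $(a_i,a_i')$, $1\le i\le\lfloor|A|/2\rfloor$. For signs $\xi=(\xi_{\omega,i})$, with $\omega\in A^d$, define
\[
P_\xi(a_i|\omega):=\frac{1+\delta\xi_{\omega,i}}{|A|},\qquad P_\xi(a_i'|\omega):=\frac{1-\delta\xi_{\omega,i}}{|A|}.
\]
An unpaired letter has probability $1/|A|$. Let $\mu_\xi$ be the stationary law of this chain.

We check that $\mu_\xi\in\mathcal C_d$. Only the mixing condition needs an argument. Run two copies of the chain from arbitrary pasts. At each time, independently and with probability $1-\delta$, both emit the same uniform letter. Otherwise they use their residual laws, coupled so that the letters agree when the contexts agree. If $d$ consecutive times are of the first kind, the copies agree from the first of these times on. There are $\lceil k/d\rceil$ disjoint blocks of length $d$ that start in $\{1,\dots,k\}$. Hence
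\[
\phi_k\le(d\delta)^{\lceil k/d\rceil}\le d^{-\lceil k/d\rceil}\le1/k.
\]

Given any past, each word of length $d$ comes next with probability between $(1-\delta)^d/D\ge1/(2D)$ and $(1+\delta)^d/D\le2/D$. Let $Y_1^n$ be an independent copy of $X_1^n$, which represents the past in the definition of the loss. Since $\KL\ge h_A^2$,
\begin{equation}\label{eq.assouad}
\E K_{\mu_\xi}(P_\xi,\widehat Q)\ge\frac1{2D}\sum_{\omega,i}\E\Big(\sqrt{P_\xi(a_i|\omega)}-\sqrt{\widehat Q(a_i|Y_1^{n-d}\omega)}\Big)^2.
\end{equation}

Let $\xi$ and $\xi'$ differ in one coordinate. By the chain rule and $\ln\frac{1+\delta}{1-\delta}\le3\delta$, the Kullback divergence between the two laws of $(X_1^n,Y_1^{n-d})$ is at most
\[
2\Big(3d\delta+n\cdot\frac2D\cdot\frac{6\delta^2}{|A|}\Big)\le\frac34.
\]
By Pinsker's inequality, their total variation distance is at most $2/3$. For uniform $\xi$, any guess of a given coordinate is therefore wrong with probability at least $1/6$.

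The two possible values of $\sqrt{P_\xi(a_i|\omega)}$ are at least $\delta/\sqrt{|A|}$ apart. Guessing the value nearer to the estimate shows that each term of the sum in \eqref{eq.assouad}, averaged over $\xi$, is at least $\delta^2/(24|A|)$. There are at least $D|A|/3$ terms. The average risk is thus at least $\delta^2/144=|A|D/(9216\,n)$. \qed

\section{Technical tools}\label{app.tools}

\subsection{Compensated pairs}

For a bounded random variable $Y$, $\osc Y$ denotes its essential supremum minus its essential infimum.

\begin{definition}
Let $S$ be a finite set and $\beta>0$. A pair $(U,V)$ of random nonnegative functions is \emph{$\beta$-compensated on $S$} if, for every $z\in(-\infty,1)^S$,
\[
\E\exp\Big\{\frac1\beta\sum_{u\in S}\Big(z_uU(u)-\frac{z_u}{1-z_u}V(u)\Big)\Big\}\le1.
\]
\end{definition}

\begin{lemma}\label{lem.mart}
Let $(Y_j)$ be a finite sequence of bounded random nonnegative functions on $S$, adapted to a filtration $(\Hcal_j)$. Let $U=\sum_jY_j$, $V=\sum_j\E[Y_j\mid\Hcal_{j-1}]$ and $\beta>0$.
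\begin{enumerate}
\item If $\sum_{u\in S}Y_j(u)\le\beta$ for all $j$, then $(U,V)$ is $\beta$-compensated.
\item If $|S|=1$ and $\osc\sqrt{Y_j}\le w$ for all $j$, then $\var(Y_j\mid\Hcal_{j-1})\le2w^2\,\E[Y_j\mid\Hcal_{j-1}]$. If moreover $\beta\ge9w^2/2$, then $(U,V)$ is $\beta$-compensated.
\end{enumerate}
\end{lemma}

\begin{proof}
By successive conditioning, it is enough to show that a single variable $Y$, with mean $\overline Y$, satisfies
\begin{equation}\label{eq.one}
\ln\E\exp\Big(\frac1\beta\sum_uz_uY(u)\Big)\le\frac1\beta\sum_u\frac{z_u}{1-z_u}\overline Y(u).
\end{equation}
In the first case, convexity gives $\exp(\sum_uz_uY(u)/\beta)\le1+\sum_u(e^{z_u}-1)Y(u)/\beta$. Then \eqref{eq.one} follows from $e^z-1\le z/(1-z)$, valid for $z<1$.

In the second case, $\sqrt Y\in[y,y+w]$ for some $y\ge0$. With $Y'$ an independent copy of $Y$,
\[
\var Y=\tfrac12\E(Y-Y')^2\le\tfrac12w^2\,\E(\sqrt Y+\sqrt{Y'})^2\le2w^2\,\overline Y.
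\]
If $y\le w$, then $Y\le4w^2\le\beta$ and the first case applies. If $y>w$, then $y^2\le Y\le4y^2$, and $Y$ lies in an interval of length at most $3yw$. For $z\le-3$,
\[
zY\le zy^2\le z\overline Y/4\le z\overline Y/(1-z),
\]
which gives \eqref{eq.one}. For $-3<z<1$, Hoeffding's lemma gives
\[
\ln\E e^{zY/\beta}\le\frac{z\overline Y}{\beta}+\frac{9z^2y^2w^2}{8\beta^2}\le\Big(z+\frac{z^2}4\Big)\frac{\overline Y}\beta\le\frac{z}{1-z}\,\frac{\overline Y}{\beta}.\qedhere
\]
\end{proof}

The next lemma uses the method of mixtures \cite{Ro70}. The mixing weights are centred at a deterministic function $m$, which avoids the usual iterated logarithm.

\begin{lemma}\label{lem.hell}
Let $(U,V)$ be $\beta$-compensated on $S$, and let $m\ge0$ be a deterministic function on $S$. For $\eta\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$,
\[
h_S^2(U,V)\le4\beta\Big(\big(6+\ln(1/\eta)\big)|S|+x\Big)+\eta^2h_S^2(V,m).
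\]
\end{lemma}

\begin{proof}
Dividing $U$, $V$ and $m$ by $\beta$, we may assume that $\beta=1$. For positive integers $i,j$ and $z=1-j/i$,
\[
zU(u)-\frac z{1-z}V(u)=(i-j)\Big(\frac{U(u)}i-\frac{V(u)}j\Big)=:F_u(i,j).
\]
We also have
\[
\sum_{i,j\ge1}\exp\Big(-\frac{(i-j)^2}2-\eta\big|j-\sqrt{m(u)}\big|\Big)\le2.51\coth(\eta/2)\le\frac{e^2}\eta.
\]
Sum the exponential moments with these weights and apply Markov's inequality. With probability at least $1-e^{-x}$, all families $(i_u,j_u)_{u\in S}$ of positive integers satisfy
\begin{equation}\label{eq.mixture}
\sum_u\Big(F_u(i_u,j_u)-\frac{(i_u-j_u)^2}2-\eta\big|j_u-\sqrt{m(u)}\big|\Big)\le\big(2+\ln(1/\eta)\big)|S|+x.
\end{equation}

To choose $(i_u,j_u)$, start from $(\lfloor\sqrt{U(u)}\rfloor,\lfloor\sqrt{V(u)}\rfloor)$. Add one to the smaller entry, or to both if they are equal. Then $|i_u-\sqrt{U(u)}|\le1$ and $|j_u-\sqrt{V(u)}|\le1$. If $i_u>j_u$, we have $U(u)\ge i_u^2$ and $V(u)\le j_u^2$. If $i_u<j_u$, both inequalities are reversed. In every case, $F_u(i_u,j_u)\ge(i_u-j_u)^2$. Furthermore,
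\[
\eta\big|j_u-\sqrt{m(u)}\big|\le2+\frac{\eta^2}4\big(\sqrt{V(u)}-\sqrt{m(u)}\big)^2.
\]
So \eqref{eq.mixture} gives
\[
\frac12\sum_u(i_u-j_u)^2\le\big(4+\ln(1/\eta)\big)|S|+x+\frac{\eta^2}4h_S^2(V,m).
\]
The lemma follows from $h_S^2(U,V)\le2\sum_u(i_u-j_u)^2+8|S|$.
\end{proof}

\subsection{Counting trees}

\begin{lemma}\label{lem.kraft}
We have $\sum_{\tau\in\Tcal}e^{-2N(\tau)}\le1$.
\end{lemma}

\begin{proof}
The suffixes of the leaves of $\tau$ form a full $|A|$-ary tree with fewer than $2N(\tau)$ nodes. List the nodes in depth-first order, and record with one bit whether each is a leaf. This is the usual prefix code for trees \cite{WST95}. Kraft's inequality gives $\sum_\tau4^{-N(\tau)}\le1$.
\end{proof}

\end{document}
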